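# Beyond the Cartesian $P_0$ Property: The Largest Invariant Problem Class for Regularized Smoothing Newton Methods on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which symmetric cone complementarity problems the regularized smoothing Newton method of Kong, Sun and Xiu is well defined. We consider classes of continuously differentiable mappings that are invariant under Tikhonov regularization and rescaling of the cone. For the CHKS smoothing function, we determine the largest such class on which all Newton matrices are nonsingular. It is given by an explicit sign condition, and it strictly contains the Cartesian $P_0$ class on every nonpolyhedral symmetric cone. No Chen-Mangasarian function admits a larger class. We characterize the functions that attain it, and those that admit only mappings with Cartesian $P_0$ Jacobians. The neural network function is of the second kind. On the whole of the largest class, if the solution set is nonempty and bounded, the iterates are bounded and accumulate only at solutions.

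**Keywords:** Symmetric cone complementarity problem; Cartesian $P_0$ property; Tikhonov regularization; Chen-Mangasarian smoothing; Löwner operator.

**AMS Subject Classification:** 90C33, 65K05, 17C20

## 1 Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$, and let $F:\mathcal J\to\mathcal J$ be continuously differentiable. The symmetric cone complementarity problem SCCP$(F)$ asks for $x,y\in\mathcal J$ with

$$x\in K,\qquad y=F(x)\in K,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Extending work of Hayashi, Yamashita and Fukushima [9], Kong, Sun and Xiu [10] solve (1.1) by applying Newton's method to

$$H_{\mu,\varepsilon}(x,y):=\begin{pmatrix}x-\mu G((x-y)/\mu)\\ F(x)+\varepsilon x-y\end{pmatrix} \tag{1.2}$$

while $\mu,\varepsilon\downarrow0$. Here $G$ is the Löwner operator of a Chen-Mangasarian function $g$. The standard choices are the CHKS function $(t+\sqrt{t^2+4})/2$ and the neural network function $\ln(1+e^t)$. We call the derivatives $H'_{\mu,\varepsilon}(x,y)$, for $\mu,\varepsilon>0$, the *Newton matrices* of $F$.

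The convergence analysis in [10] assumes that $F$ is monotone, and its authors ask whether parts of their theory survive under a $P$-type property. On the nonnegative orthant the natural hypothesis is the $P_0$ property, whichever $g$ is used; see [4, 12]. On other cones its usual substitute is the Cartesian $P_0$ property of Chen and Qi [1], used for instance in [11, 14]. On an irreducible cone, however, that property is just monotonicity. Chua and Yi [3] and Chua, Lin and Yi [2] reach nonmonotone problems through a different condition, uniform nonsingularity.

In this paper we ask which hypothesis the method itself requires. The monotone class and the Cartesian $P_0$ class are both closed under the operations

$$F\mapsto F+\varepsilon I\quad(\varepsilon>0),\qquad\qquad F\mapsto \Gamma^TF(\Gamma\,\cdot)\quad(\Gamma\in\mathcal G), \tag{1.3}$$

where $\mathcal G$ is the group of cone automorphisms generated by the quadratic representations of interior points. The first operation is regularization. The second is a change of variables in (1.1), of the kind studied by Gowda and Sznajder [8]. Call a class *invariant* if it is closed under both.

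*What is the largest invariant class on which all Newton matrices are nonsingular, and does it depend on $g$?*

For the CHKS function the answer is a new class, which we call weak Cartesian $P_0$ (Theorem 4.1). Up to translations, it is also exactly the class for which repeated regularization gives uniqueness of solutions (Proposition 3.7). It contains an open set of nonmonotone linear mappings on every irreducible cone of rank at least two.

For a general $g$, the admissible Jacobians lie between the Cartesian and the weak Cartesian $P_0$ classes. Theorem 4.3 gives a necessary and sufficient condition for each extreme. On every nonpolyhedral symmetric cone, the two standard smoothing functions lie at opposite extremes. Finally, Theorem 5.1 extends the global convergence result of [10] to the whole of the largest class. Maximality always refers to invariant classes: the method may still succeed on an individual problem outside them.

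Section 2 collects the algebraic tools. Section 3 studies the new property, Section 4 treats the Newton matrices, and Section 5 proves convergence.

We write $\Omega:=\operatorname{int}K$, and $x\le y$ means $y-x\in K$. The derivative of $F$ is $F'$, the adjoint of a linear operator $M$ is $M^T$, and $\operatorname{ri}$ denotes relative interior. The metric projection onto a set $C$ is $P_C$, and $\mathbb S^r$ is the algebra of real symmetric $r\times r$ matrices.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We refer to [5] for the facts below. Write $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ as a product of simple ideals, with cones $K_i$, interiors $\Omega_i$ and identities $e_i$. The components $u_i$ of $u\in\mathcal J$ are its *blocks*. The cone $K$ is polyhedral exactly when all the ideals have rank one.

We use the trace inner product. Any other associative inner product differs from it by a positive factor on each ideal, which affects neither (1.1) nor (1.2). A block $u_i$ is *definite* if $u_i\in\Omega_i\cup-\Omega_i$, and *indefinite* if $u_i\notin K_i\cup-K_i$.

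Given a Jordan frame $\{c_j\}$ and a real symmetric matrix $A$, let $S_A$ be the operator that multiplies the Peirce space $J_{jk}$ by $A_{jk}$. The quadratic representation of $w=\sum w_jc_j$ is $Q(w)=S_A$ with $A_{jk}=w_jw_k$.

- **(F1)** Every $Q(w)$ maps $K$ into $K$. For $w\in\Omega$, it is positive definite and maps $\Omega$ onto $\Omega$. The fundamental formula gives $\Gamma^TQ(w)\Gamma=Q(\Gamma^Tw)$ for $\Gamma\in\mathcal G$.
- **(F2)** For an idempotent $p$, $Q(p)$ is the orthogonal projection onto the subalgebra $\mathcal J(p):=\{x:p\circ x=x\}$. If $c$ is primitive, then $Q(c)x=\langle c,x\rangle c$.
- **(F3)** The set $\mathcal R$ of nonnegative multiples of primitive idempotents is closed, and it is the union of the extreme rays of $K$. Hence it is preserved by $\mathcal G$ and, by continuity, by $Q(w)$ for $w\in K$.
- **(F4)** In a simple algebra of rank $r$, every Jordan frame is the diagonal frame of a subalgebra isomorphic to $\mathbb S^r$. This follows from the classification and the conjugacy of frames. On that subalgebra, $S_A$ is entrywise multiplication by $A$.

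### 2.2 Sums of quadratic representations

Let $\mathcal Q$ be the convex cone of nonempty finite sums of operators $Q(w)$ with $w\in\Omega$. Its elements are block diagonal and positive definite, and they map $\Omega$ into $\Omega$. Splitting summands shows that $\mathcal Q=\mathcal Q_1\times\cdots\times\mathcal Q_m$.

The mappings obtainable from $F$ by finitely many operations (1.3) are exactly

$$\Gamma^T(F+E)(\Gamma\,\cdot),\qquad \Gamma\in\mathcal G,\quad E\in\mathcal Q\cup\{0\}. \tag{2.1}$$

Indeed, rescaling changes $\Gamma$ arbitrarily. Regularizing (2.1) adds $\varepsilon\Gamma^{-T}\Gamma^{-1}=Q(\sqrt\varepsilon\,\Gamma^{-T}e)$ to $E$, and every $Q(w)$ with $w\in\Omega$ has this form.

**Lemma 2.1** *Let $\mathcal J$ be simple.*

*(a) If $u\in\Omega$, then $\mathcal Qu=\Omega$.*

*(b) If $u$ is indefinite, then $\mathcal Qu=\{v:\langle u,v\rangle>0\}$.*

**Proof.** (a) For $v\in\Omega$, the Nesterov-Todd point [13] $w=Q(u^{-1/2})(Q(u^{1/2})v)^{1/2}$ satisfies $Q(w)u=v$.

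(b) We first show that for distinct primitive idempotents $c,c'$ there is an $h$ with

$$\gamma(\alpha,\beta):=\alpha^2c+\alpha\beta h+\beta^2c'\in\mathcal R\qquad\text{for all }\alpha,\beta\in\mathbb R. \tag{2.2}$$

By the spectral theorem, $p:=Q(w)(c+c')$ is an idempotent for some $w\in\Omega$. By (F3), $Q(w)c=\tau f$ with $f$ primitive and $\tau>0$. Since $0\le\tau f\le p$, we have $f\in\mathcal J(p)$. The element $Q(w)c'=(p-f)+(1-\tau)f$ lies in $\mathcal R$ and is not a multiple of $f$. Hence $\tau=1$ and $p-f$ is primitive. For the orthogonal pair $f,\,p-f$, statement (2.2) follows from (F4). Applying $Q(w)^{-1}$ gives it for $c,c'$.

Now let $s$ belong to the dual cone of $\mathcal Qu$. By continuity and (F2),

$$\langle s,c\rangle\langle u,c\rangle\ge0\qquad\text{for all }c\in\mathcal R. \tag{2.3}$$

Take any primitive idempotents with $\langle u,c\rangle>0>\langle u,c'\rangle$. The binary quadratic form $\langle u,\gamma\rangle$ changes sign across two distinct lines. By (2.3), $\langle s,\gamma\rangle$ vanishes on both, so it is a multiple of $\langle u,\gamma\rangle$. Thus

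$$\langle s,c\rangle/\langle u,c\rangle=\langle s,c'\rangle/\langle u,c'\rangle .$$

Since $c$ and $c'$ vary independently, there is a single $\theta\ge0$ such that $\langle s-\theta u,c\rangle=0$ whenever $c\in\mathcal R$ and $\langle u,c\rangle\ne0$. Such $c$ are dense in $\mathcal R$ by (2.2), and $\mathcal R$ spans $\mathcal J$. Therefore $s=\theta u$.

It follows that the convex cone $\mathcal Qu$ is dense in the half-space $\{v:\langle u,v\rangle\ge0\}$, so it contains the open half-space. The reverse inclusion follows from positive definiteness. □

## 3 Weak Cartesian $P_0$ Property

**Definition 3.1** *We say that $v$ reverses $u$ if $u\ne0$ and, for every $i$ with $u_i\ne0$,*

*(R1) $\langle u_i,v_i\rangle<0$;*

*(R2) $u_i\in\pm\Omega_i$ implies $v_i\in\mp\Omega_i$.*

*A mapping $F$ has the weak Cartesian $P_0$ property if $F(x)-F(x')$ never reverses $x-x'$. The set of linear operators with this property is denoted by $\mathcal W$.*

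Deleting (R2) gives the Cartesian $P_0$ property. We denote the corresponding set of linear operators by $\mathcal C$, so that $\mathcal C\subseteq\mathcal W$. On the orthant, (R2) is redundant and both sets consist of the $P_0$-matrices.

**Example 3.1** Let $K=\{(x_0,x_1,x_2):x_0\ge\sqrt{x_1^2+x_2^2}\}$ and

$$M=\begin{pmatrix}-\tau&1&0\\-1&1&0\\0&0&1\end{pmatrix},\qquad 0<\tau\le1 .$$

Then $u^TMu=-\tau u_0^2+u_1^2+u_2^2$, so $M\notin\mathcal C$, and (R1) can hold only for definite $u$. If $u\in\Omega$ and $v=Mu$, then $v_0-v_1=(1-\tau)u_0\ge0$, so $v\notin-\Omega$. Hence $M\in\mathcal W$.

For $\mathcal I\subseteq\{1,\dots,m\}$, the subscript $\mathcal I$ denotes restriction to those blocks. The *support* of $u$ is $\{i:u_i\ne0\}$.

**Lemma 3.2** *(a) If $E\in\mathcal Q$ and $u\neq0$, then $-Eu$ reverses $u$.*

*(b) Let $v(\cdot)$ be continuous, and suppose that $v(u)$ reverses a vector $u$ with support $\mathcal I$. Then there are $\tilde u$ with support $\mathcal I$ and $E\in\operatorname{ri}\mathcal Q_{\mathcal I}$ such that $v(\tilde u)_{\mathcal I}=-E\tilde u_{\mathcal I}$.*

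**Proof.** Part (a) is immediate. For (b), replace each nonzero block $u_i$ on the boundary of $\pm K_i$ by $u_i\mp te_i$. For small $t>0$, the resulting $\tilde u$ is reversed by $v(\tilde u)$, and each of its nonzero blocks is definite or indefinite. By Lemma 2.1, $-v(\tilde u)_i$ lies in the open set $\mathcal Q_i\tilde u_i$ for $i\in\mathcal I$. Linear maps commute with relative interiors of convex sets, so this set equals $(\operatorname{ri}\mathcal Q_i)\tilde u_i$. □

### 3.1 Linear mappings

A matrix is $P_0$ exactly when its sum with every positive diagonal matrix is nonsingular. The next result extends this classical fact.

**Theorem 3.3** *For a linear operator $M$, the following are equivalent:*

*(a) $M\in\mathcal W$;*

*(b) $M+E$ is nonsingular for every $E\in\mathcal Q$;*

*(c) $\det(M+E)\ge0$ for every $E\in\mathcal Q$.*

*In particular, $\mathcal W$ is closed, and $M\in\mathcal W$ implies $M^T\in\mathcal W$.*

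**Proof.** Lemma 3.2(a) shows that (a) implies (b). Since $\det(M+tE)>0$ for large $t$, (b) implies (c).

Assume (c), and suppose that $Mu$ reverses a vector $u$ with support $\mathcal I$. Put $\pi(E):=\det(M_{\mathcal I\mathcal I}+E)$. Applying (c) to $E\oplus tI$ and letting $t\to\infty$ shows that $\pi\ge0$ on $\mathcal Q_{\mathcal I}$. By Lemma 3.2(b), $\pi$ has a zero $E\in\operatorname{ri}\mathcal Q_{\mathcal I}$.

Let $c\in\mathcal J_{\mathcal I}$ be a primitive idempotent. Since $Q(c)$ lies in the closure of $\mathcal Q_{\mathcal I}$, we have $E+tQ(c)\in\operatorname{ri}\mathcal Q_{\mathcal I}$ for all $t\ge0$ and for small negative $t$. Since $Q(c)$ has rank one, $\pi(E+tQ(c))$ is affine in $t$. It is nonnegative near $t=0$ and vanishes at $0$, so it vanishes identically.

Repeat this argument with primitive idempotents $c_1,\dots,c_N$ spanning $\mathcal J_{\mathcal I}$. We obtain $\pi(E+t\sum_lQ(c_l))=0$ for all $t\ge0$. This is impossible, because $\sum_lQ(c_l)$ is positive definite. □

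The following proposition shows that Example 3.1 is not exceptional.

**Proposition 3.4** *Let $\mathcal J$ be simple, $u\in\Omega$, $v\notin K$ and $\langle u,v\rangle>0$. Then some $M\in\operatorname{int}\mathcal W$ satisfies $Mu=-v$.*

**Proof.** Choose $k\in\Omega$ with $\langle k,v\rangle<0$, and $p\in\Omega$ with $\langle p,u\rangle=-\langle k,v\rangle$. The vectors $u,k$ are independent. Let $u^*,k^*$ be the dual basis of their span $L$, and set

$$Md:=-\langle u^*,d\rangle v+\big\langle p+\langle k,v\rangle u^*,d\big\rangle k^*-\alpha\langle k^*,d\rangle u^*+\beta P_{L^\perp}d .$$

For all $\alpha,\beta$ we have $Mu=-v$ and $M^Tk=p$.

The unit vectors that are not definite form a compact set $Z$. If $d=su+tk\in Z$, then $st<0$, and the $\alpha$-term contributes $-\alpha st$ to $\langle d,Md\rangle$. Thus a large $\alpha$ makes this quadratic form positive on $Z\cap L$, and then a large $\beta$ makes it positive on $Z$.

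For $d\in\Omega$, we have $\langle k,Md\rangle=\langle p,d\rangle>0$, so $Md\notin-\Omega$. Hence $M\in\mathcal W$. Positivity on $Z$ and the inclusion $M^Tk\in\Omega$ persist under small perturbations of $M$. □

Such pairs $u,v$ exist whenever the rank is at least two, and $M$ is not monotone. Extending $M$ by the identity on the other ideals gives $\mathcal W\ne\mathcal C$ on every nonpolyhedral symmetric cone.

### 3.2 Nonlinear mappings

We begin with a boundedness result. The device of freezing the bounded blocks comes from Facchinei and Kanzow [4].

**Lemma 3.5** *Let $F$ be continuous and weak Cartesian $P_0$, and let $E\in\mathcal Q$. Suppose that*

$$x^k=\bar x^k+O(1),\qquad F(x^k)+Ex^k=\bar y^k+O(1),\qquad \bar x^k\circ\bar y^k=0 .$$

*Then $\{x^k\}$ is bounded.*

**Proof.** Note that $\langle\bar x_i^k,\bar y_i^k\rangle=0$, and that $\bar y_i^k=0$ when $\bar x_i^k$ is definite.

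Suppose that $\{x^k\}$ is unbounded. Along a subsequence, $\|\bar x_i^k\|\to\infty$ for $i$ in a nonempty set $\mathcal I$, and the other blocks are bounded. For $i\in\mathcal I$, let $\tau_i^k$ be the eigenvalue of $\bar x_i^k$ of least modulus if $\bar x_i^k$ is definite, and let $\tau_i^k=0$ otherwise. We may assume that each sequence $\{\tau_i^k\}$ is bounded or tends to $\pm\infty$. Define

$$u_i^k:=\begin{cases}\bar x_i^k-\tau_i^ke_i& i\in\mathcal I,\ \{\tau_i^k\}\text{ bounded},\\ \bar x_i^k& i\in\mathcal I,\ \tau_i^k\to\pm\infty,\\ 0& i\notin\mathcal I.\end{cases}$$

Then $x^k-u^k$ is bounded. Hence $v^k:=F(x^k)-F(x^k-u^k)$ satisfies

$$v_i^k=\bar y_i^k-E_iu_i^k+O(1),\qquad i\in\mathcal I .$$

In the first case, $u_i^k$ is not definite, $\langle u_i^k,\bar y_i^k\rangle=0$ and $\|u_i^k\|\to\infty$. So $\langle u_i^k,v_i^k\rangle<0$ for large $k$.

In the second case, $\bar y_i^k=0$ and $\pm E_iu_i^k\ge|\tau_i^k|E_ie_i$, where $E_ie_i\in\Omega_i$. So $u_i^k\in\pm\Omega_i$ and $v_i^k\in\mp\Omega_i$ for large $k$.

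Thus $v^k$ eventually reverses $u^k$, a contradiction. □

The next theorem is due to Moré and Rheinboldt [12] in the case of the orthant. Step 1 adapts an argument of Gale and Nikaido [6]. We also use Hadamard's theorem: a proper $C^1$ self-map of a Euclidean space with everywhere nonsingular derivative is a diffeomorphism.

**Theorem 3.6** *A $C^1$ mapping $F:\mathcal J\to\mathcal J$ is weak Cartesian $P_0$ if and only if $F'(x)\in\mathcal W$ for all $x$.*

**Proof.** The vectors that reverse a fixed $u$ form an open cone. So if $F'(x)u$ reverses $u$, then $F(x+tu)-F(x)$ reverses $tu$ for small $t>0$. This proves necessity. Now suppose that all derivatives lie in $\mathcal W$.

*Step 1: the case $m=1$.* If $x-a$ is not definite, integration along the segment gives

$$\langle x-a,F(x)-F(a)\rangle\ge0. \tag{3.1}$$

It remains to exclude $x-a\in\Omega$ with $F(x)-F(a)\in-\Omega$. If this occurs, then for small $\varepsilon>0$ and $F_\varepsilon:=F+\varepsilon I$ the closed set

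$$X:=\{\xi\in a+K:\ F_\varepsilon(\xi)\le F_\varepsilon(a)-\varepsilon e\}$$

is nonempty. Let $\bar x$ minimize $\langle e,\cdot\rangle$ on $X$. Then $\bar x\neq a$ and $\langle\bar x-a,F(\bar x)-F(a)\rangle<0$, so $\bar x-a\in\Omega$ by (3.1).

Put $N:=F_\varepsilon'(\bar x)$. There is a $d\in\Omega$ with $Nd\in\Omega$. Otherwise, separating $N\Omega$ from $\Omega$ would give a nonzero $k\in K$ with $N^Tk\in-K$. Then $F'(\bar x)^Tk=N^Tk-\varepsilon k$ would reverse $k$, contrary to Theorem 3.3. For this $d$ and small $t>0$, we have $\bar x-td\in X$, contradicting minimality.

*Step 2: $F+E$ is bijective for every $E\in\mathcal Q$.* We use induction on $m$. For $m=1$, Step 1 and Lemma 3.5 with $\bar y^k=0$ show that $F+E$ is proper. Theorem 3.3 and Hadamard's theorem then apply.

For $m>1$, write $x=(x_1,\hat x)$ and $F=(F_1,\hat F)$, and fix $q=(q_1,\hat q)$. By Definition 3.1, principal block submatrices of members of $\mathcal W$ are again weak Cartesian $P_0$. So the equation $F_1(x_1,\hat x)+E_1x_1=q_1$ has a unique solution $x_1=\xi(\hat x)$, which is $C^1$ by the implicit function theorem.

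Let $\Phi(\hat x):=\hat F(\xi(\hat x),\hat x)$. For every $\tilde E\in\mathcal Q_2\times\cdots\times\mathcal Q_m$, the operator $\Phi'+\tilde E$ is the Schur complement of the first block in $F'+(E_1\oplus\tilde E)$. It is therefore nonsingular. By Theorem 3.3 the induction hypothesis applies to $\Phi$, so $F(x)+Ex=q$ has exactly one solution.

*Step 3.* Suppose that $F(a+u)-F(a)$ reverses a vector $u$ with support $\mathcal I$. Freeze the blocks outside $\mathcal I$ at their values in $a$. By Lemma 3.2(b), $F_{\mathcal I}+E$ is not injective on $\mathcal J_{\mathcal I}$ for some $E\in\mathcal Q_{\mathcal I}$. This contradicts Step 2 applied to $F_{\mathcal I}$. □

The property also has a characterization that involves no smoothing.

**Proposition 3.7** *A continuous mapping $F$ is weak Cartesian $P_0$ if and only if SCCP$(F(\cdot+a)+E+q)$ has at most one solution for all $a,q\in\mathcal J$ and $E\in\mathcal Q$.*

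**Proof.** Let $(x,y)$ and $(x',y')$ be solutions with $u:=x-x'\ne0$. Then $\langle u_i,y_i-y_i'\rangle\le0$ for all $i$. If $u_i\in\Omega_i$, then $x_i\in\Omega_i$, so $y_i=0$ and $y_i-y'_i\in-K_i$. The case $u_i\in-\Omega_i$ is symmetric. Therefore $F(x+a)-F(x'+a)=y-y'-Eu$ reverses $u$.

Conversely, suppose that the property fails. Lemma 3.2(b) gives $E\in\mathcal Q$ and distinct points $\xi,\xi'$, equal outside a set $\mathcal I$ of blocks, at which $(F+E)_{\mathcal I}$ takes the same value. For $i\in\mathcal I$, put $a_i=-te_i$ and $q_i=-F_i(\xi)-E_i(\xi_i-a_i)$. For $i\notin\mathcal I$, put $a_i=\xi_i$ and $q_i=te_i$. For large $t$, both $\xi-a$ and $\xi'-a$ are solutions. □

## 4 Chen-Mangasarian Functions and Newton Matrices

As in [10], a *Chen-Mangasarian function* is a convex $C^1$ function $g:\mathbb R\to\mathbb R_+$ with

$$0<g'<1,\qquad \lim_{t\to-\infty}g(t)=0,\qquad \lim_{t\to\infty}(g(t)-t)=0 .$$

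Its Löwner operator is $G(\sum\lambda_jc_j)=\sum g(\lambda_j)c_j$. Let $[s,t]_g$ be the divided difference of $g$, with $[t,t]_g=g'(t)$, and define

$$a(s,t):=\frac1{[s,t]_g}-1>0,\qquad \rho(s,t):=\frac{a(s,t)}{\sqrt{a(s,s)a(t,t)}},\qquad R(\lambda):=\big(\rho(\lambda_j,\lambda_k)\big)_{j,k}.$$

For $z=\sum\lambda_jc_j$, the derivative $G'(z)$ multiplies $J_{jk}$ by $[\lambda_j,\lambda_k]_g$ [10, Theorem 2.5]. Hence

$$D(z):=G'(z)^{-1}-I=Q(w)\,S_{R(\lambda)}\,Q(w),\qquad w=\sum a(\lambda_j,\lambda_j)^{1/4}c_j. \tag{4.1}$$

Let $\mathcal D_g:=\{\Gamma^TD(z)\Gamma:\Gamma\in\mathcal G,\ z\in\mathcal J\}$. By (4.1), this is the set of operators $\Gamma^TS_{R(\lambda)}\Gamma$, taken over all $\Gamma$, all frames and all $\lambda$. It is the product of the corresponding sets for the ideals, each of which is closed under positive scaling. Put

$$\mathcal N_g:=\{M:\ M+B\in\mathcal W\text{ for all }B\in\mathcal D_g\}.$$

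The elements of $\mathcal D_g$ are block diagonal and positive definite, and $\mathcal W$ is closed. Therefore

$$\mathcal C\subseteq\mathcal N_g\subseteq\mathcal W. \tag{4.2}$$

### 4.1 The largest invariant class

**Theorem 4.1** *Let $g$ be a Chen-Mangasarian function. The largest invariant class of $C^1$ mappings on which all Newton matrices are nonsingular is*

$$\mathcal F_g:=\{F:\ F'(x)\in\mathcal N_g\text{ for all }x\in\mathcal J\}.$$

*Every member of $\mathcal F_g$ is weak Cartesian $P_0$. For the CHKS function, $\mathcal F_g$ consists of all $C^1$ weak Cartesian $P_0$ mappings.*

**Proof.** Define

$$T(V,M):=\begin{pmatrix}I-V&V\\ M&-I\end{pmatrix}.$$

Then $H'_{\mu,\varepsilon}(x,y)=T(G'(z),F'(x)+\varepsilon I)$ with $z=(x-y)/\mu$. This is nonsingular exactly when $F'(x)+\varepsilon I+D(z)$ is. For fixed $x$, the point $z$ is arbitrary.

The largest invariant class consists of those $F$ for which all mappings (2.1) have nonsingular Newton matrices. After replacing $\Gamma$ by its inverse, this says that

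$$F'(x)+\Gamma^TD(z)\Gamma+(E+\varepsilon\Gamma^T\Gamma) \tag{4.3}$$

is nonsingular for all $x,z,\Gamma$, all $\varepsilon>0$ and all $E\in\mathcal Q\cup\{0\}$.

The term in parentheses belongs to $\mathcal Q$, so (4.3) is nonsingular for $F\in\mathcal F_g$ by Theorem 3.3. Conversely, suppose that (4.3) is always nonsingular. Scaling $(E,\varepsilon)$ to infinity shows that its determinant is positive. Letting $\varepsilon\downarrow0$ and using Theorem 3.3(c) gives $F'(x)\in\mathcal N_g$.

The second assertion follows from (4.2) and Theorem 3.6.

The CHKS function satisfies $t=g(t)-1/g(t)$. Hence $a(s,t)=1/(g(s)g(t))$ and $D(z)=Q(G(z)^{-1})$. Thus $\mathcal D_g\subseteq\mathcal Q$, and $\mathcal N_g=\mathcal W$ by Theorem 3.3. Theorem 3.6 completes the proof. □

### 4.2 Dependence on the smoothing function

We now decide when each inclusion in (4.2) is an equality. For $r\ge2$, define

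$$\rho_r(g):=\sup_{\lambda\in\mathbb R^r}\ \min_{j\ne k}\rho(\lambda_j,\lambda_k),$$

and set $\rho_1(g):=\infty$. This quantity is nonincreasing in $r$. It is at least $1$, because $\rho(t,t)=1$.

**Lemma 4.2** *Let $\mathcal J$ be simple of rank $r$.*

*(a) If $\rho_r(g)=\infty$, $u\in\Omega$ and $\langle u,v\rangle>0$, then $v-Bu\in\Omega$ for some $B\in\mathcal D_g$.*

*(b) If $\rho_r(g)<\infty$ and $c$ is a primitive idempotent, then $v_0:=rc-e$ is not in the closure of $\Omega+\mathcal D_ge$.*

**Proof.** (a) Replacing $(u,v)$ by $(e,Q(u^{1/2})v)$, we may assume that $u=e$. By (F4), $v$ lies in a subalgebra $\mathbb S^r$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. So in a suitable frame of this subalgebra, $v=2\theta e+N$, where $\theta>0$ and $N$ has zero diagonal.

Choose matrices $R_n=R(\lambda^n)$ whose off-diagonal entries all tend to infinity. Put $u_n:=e+\theta^{-1}S_{R_n}^{-1}N$. Then $u_n\to e$ and $\theta S_{R_n}u_n=v-\theta e$. For large $n$, the operator

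$$B_n:=\theta\,Q(u_n^{1/2})S_{R_n}Q(u_n^{1/2})$$

belongs to $\mathcal D_g$, and $B_ne=Q(u_n^{1/2})(v-\theta e)\to v-\theta e$. Thus $v-B_ne\in\Omega$ for large $n$.

(b) Let $\bar\rho:=\rho_r(g)$, and let $v\in\Omega+\Gamma^TS\Gamma e$, where $S=S_{R(\lambda)}$. Number the frame of $S$ so that $\rho(\lambda_1,\lambda_2)\le\bar\rho$. Put

$$p:=c_1+c_2,\qquad b:=\Gamma e\in\Omega,\qquad b_p:=Q(p)b\in K.$$

The matrix $R(\lambda)$ has positive entries and unit diagonal. Therefore

$$\|b_p\|^2\le(\langle b,c_1\rangle+\langle b,c_2\rangle)^2\le2\langle b,Sb\rangle\le2\langle e,v\rangle. \tag{4.4}$$

By (F3), $Q(p)\Gamma^{-T}c$ has rank at most one in the rank-two algebra $\mathcal J(p)$. So it is orthogonal to some nonzero $h\in K\cap\mathcal J(p)$. Scale $h$ so that $f:=\Gamma^{-1}h$ has trace one. Then $0\le f\le e$, $\|f\|\le1$ and $\langle c,f\rangle=0$. In particular, $\langle v_0,f\rangle=-1$.

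Applying $Q(p)\Gamma$ to $0\le f\le e$ gives $0\le h\le b_p$, and hence $\|h\|\le\|b_p\|$. The operator $S$ commutes with $Q(p)$ and has norm at most $\bar\rho$ on $\mathcal J(p)$. By (4.4),

$$\langle v,f\rangle\ge\langle Sb,h\rangle=\langle Sb_p,h\rangle\ge-\bar\rho\|b_p\|^2\ge-2\bar\rho\langle e,v\rangle .$$

Since $\langle e,v_0\rangle=0$ and $\|e\|=\sqrt r$, this yields $\|v-v_0\|\ge(1+2\bar\rho\sqrt r)^{-1}$. □

**Theorem 4.3** *Let $r\ge2$ be the largest rank of a simple ideal of $\mathcal J$, and let $g$ be a Chen-Mangasarian function.*

*(a) $\mathcal N_g=\mathcal W$ if and only if $R(\lambda)$ is positive semidefinite for every $\lambda\in\mathbb R^r$.*

*(b) $\mathcal N_g=\mathcal C$ if and only if $\rho_r(g)=\infty$.*

**Proof.** In both "only if" parts, it suffices to construct an operator on an ideal of rank $r$ and extend it by the identity. There we assume that $\mathcal J$ is simple.

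(a) Suppose that all the matrices $R(\lambda)$ are positive semidefinite. On each ideal, decomposing $R(\lambda)$ into rank-one matrices expresses $S_{R(\lambda)}$ as a sum of quadratic representations. Hence every $B\in\mathcal D_g$ maps $K$ into $K$. Consequently, if $(M+B)u$ reverses $u$, so does $Mu$. This gives $\mathcal W\subseteq\mathcal N_g$.

Suppose instead that some $R(\lambda)$ is not positive semidefinite. By (F4), $S_{R(\lambda)}$ sends the all-ones matrix outside $K$. By (4.1) and continuity, there are $z$, $u\in\Omega$ and $\varepsilon>0$ such that $v:=(D(z)+\varepsilon I)u\notin K$. Since $\langle u,v\rangle>0$, Proposition 3.4 gives $M\in\mathcal W$ with $(M+D(z)+\varepsilon I)u=0$. Thus $M\notin\mathcal N_g$.

(b) Let $\rho_r(g)=\infty$ and $M\notin\mathcal C$. Choose $u\ne0$ with $\langle u_i,(Mu)_i\rangle<0$ in every nonzero block. If $u_i\in\pm\Omega_i$, Lemma 4.2(a) gives $B_i$ with $(Mu)_i+B_iu_i\in\mp\Omega_i$. In the remaining blocks, take $B_i$ small enough to preserve the strict inequalities. Then $(M+B)u$ reverses $u$, so $M\notin\mathcal N_g$.

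Now let $\rho_r(g)<\infty$. Take $v_0$ from Lemma 4.2(b), put $\hat e:=e/r$, and define

$$M_\delta u:=P_{e^\perp}u-\delta\langle\hat e,u\rangle\hat e+\langle v_0,u\rangle\hat e-\langle\hat e,u\rangle v_0 .$$

Then $M_0e=-v_0$ and

$$\langle u,M_\delta u\rangle=\|P_{e^\perp}u\|^2-\delta\langle\hat e,u\rangle^2 .$$

In particular, $M_\delta\notin\mathcal C$ for $\delta>0$. We claim that $M_\delta\in\mathcal N_g$ for small $\delta$.

Otherwise, along a sequence $\delta\downarrow0$, there are $B\in\mathcal D_g$ and $u$ such that $(M_\delta+B)u$ reverses $u$. Then $\langle u,M_\delta u\rangle<0$. So we may normalize $\langle\hat e,u\rangle=1$, and obtain $\|u-e\|<\sqrt\delta$. Thus $u\in\Omega$ for small $\delta$, and (R2) gives $-M_\delta u\in\Omega+Bu$. It follows that

$$-Q(u^{1/2})M_\delta u\in\Omega+Q(u^{1/2})BQ(u^{1/2})e\subseteq\Omega+\mathcal D_ge .$$

The left side tends to $v_0$, contradicting Lemma 4.2(b). □

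Condition (a) is Löwner's classical criterion for matrix monotonicity of order $r$, applied to the function $x\mapsto g^{-1}(x)-x$. Condition (b) can often be checked from the tail of $g$.

**Corollary 4.4** *If $\liminf_{t\to\infty}t^2(1-g'(t))=0$, then $\mathcal N_g=\mathcal C$ on every symmetric cone. This applies to the neural network function.*

**Proof.** Fix $s$ and let $t\to\infty$. Then $a(s,t)\sim(g(s)-s)/t$, where $g(s)-s>0$, and $a(t,t)\sim1-g'(t)$. Along a sequence realizing the lower limit, $\rho(s,t)\to\infty$ for every fixed $s$. Choosing $\lambda_1,\lambda_2,\dots$ successively along this sequence gives $\rho_r(g)=\infty$ for all $r$. Theorem 4.3(b) applies, except on the orthant, where $\mathcal C=\mathcal W$ already. For the neural network function, $1-g'(t)=(1+e^t)^{-1}$. □

**Example 4.1** For $p>0$, let $g_p$ be the inverse of $x\mapsto x-x^{-p}$ on $(0,\infty)$. This is a Chen-Mangasarian function, and $g_1$ is the CHKS function. For $p<1$, the usual integral representation of $x^{-p}$ gives

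$$a(s,t)=\frac{\sin p\pi}{\pi}\int_0^\infty\frac{\tau^{-p}\,d\tau}{(g_p(s)+\tau)(g_p(t)+\tau)},$$

which is a positive semidefinite kernel. For $p>1$, we have $1-g_p'(t)\sim pt^{-p-1}$. Hence $\mathcal N_{g_p}=\mathcal W$ for $p\le1$, and $\mathcal N_{g_p}=\mathcal C$ for $p>1$.

**Remark 4.1** For a linear mapping $M$, uniform nonsingularity [2, 3] requires $M+S_A$ to be nonsingular for every frame and every entrywise nonnegative $A$. It therefore makes the Newton matrices of the neural network function nonsingular. By Theorem 4.1 and Corollary 4.4, the operations (1.3) turn every $M\in\mathcal W\setminus\mathcal C$ into some member of $\mathcal W$ that is neither uniformly nonsingular nor Cartesian $P_0$. We do not claim that $\mathcal W$ contains every uniformly nonsingular operator.

## 5 Algorithm and Convergence

Write $w=(x,y)$, and let $H(w):=(x-P_K(x-y),\,F(x)-y)$ be the total natural residual, whose zeros are the solutions of (1.1). Let $\partial H$ be its Clarke Jacobian. We use three results of [10].

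- **(H1)** $\|\mu G(z/\mu)-P_K(z)\|\le\mu g(0)\|e\|$ for all $z$ (Proposition 4.3).
- **(H2)** As $\mu,\varepsilon\downarrow0$, $H'_{\mu,\varepsilon}(w)$ converges to an element of $\partial H(w)$ (Theorem 5.2 and its proof).
- **(H3)** If $F'$ is locally Lipschitz, then $H$ is strongly semismooth (Theorem 3.1). Thus, near a zero $w^*$, we have $H(w)=T(w-w^*)+O(\|w-w^*\|^2)$ uniformly for $T\in\partial H(w)$.

The algorithm is that of [9, 10], with the parameter update expressed through the inequalities it is designed to ensure. They can be met because of (H2).

**ALGORITHM** Choose $w^0$, $\eta\in(0,1)$, $\sigma\in(0,1/2)$ and $\beta_0,\kappa>0$. Set $k=0$.

**Step 1** Stop if $H(w^k)=0$. Otherwise set $\beta_k=\beta_0\eta^k$, and choose $\mu_k,\varepsilon_k>0$ such that, with $H_k:=H_{\mu_k,\varepsilon_k}$,

$$\max\{\mu_k,\varepsilon_k\}\le\kappa\min\{\eta^k,\|H(w^k)\|^2\},\qquad \operatorname{dist}(H_k'(w^k),\partial H(w^k))\le\kappa\|H(w^k)\| .$$

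Set $v=w^k$.

**Step 2** Solve $H_k'(v)d=-H_k(v)$. If $\|H_k(v+d)\|\le\beta_k$, take $t=1$. Otherwise take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\|H_k(v+td)\|^2\le(1-2\sigma t)\|H_k(v)\|^2 .$$

Replace $v$ by $v+td$.

**Step 3** If $\|H_k(v)\|>\beta_k$, return to Step 2. Otherwise set $w^{k+1}=v$, increase $k$ by one, and return to Step 1.

**Theorem 5.1** *Let $g$ be a Chen-Mangasarian function and $F\in\mathcal F_g$. For the CHKS function, this means that $F$ is $C^1$ and weak Cartesian $P_0$. Then every $H_{\mu,\varepsilon}$ with $\mu,\varepsilon>0$ is a diffeomorphism, and every inner loop is finite. If the algorithm does not stop, the following statements hold.*

*(a) If the solution set of (1.1) is nonempty and bounded, then $\{w^k\}$ is bounded, $\|H(w^k)\|=O(\eta^k)$, and every accumulation point is a solution.*

*(b) Let $g$ be the CHKS function, and let $F'$ be locally Lipschitz. If a solution $w^*=(x^*,y^*)$ satisfies $F'(x^*)-\delta I\in\mathcal W$ for some $\delta>0$, then $w^k\to w^*$ quadratically.*

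**Proof.** Fix $\mu,\varepsilon>0$, and suppose that $H_{\mu,\varepsilon}(x^j,y^j)$ is bounded. Put $\bar x^j=P_K(x^j-y^j)$ and $\bar y^j=P_K(y^j-x^j)$. Then $\bar x^j\circ\bar y^j=0$, and $x^j-\bar x^j=y^j-\bar y^j$ is bounded by (H1). Theorem 4.1 and Lemma 3.5 with $E=\varepsilon I$ show that $\{x^j\}$ is bounded, and hence so is $\{y^j\}$. Thus $H_{\mu,\varepsilon}$ is proper. Its derivative is nonsingular, so it is a diffeomorphism.

On a compact level set of $\|H_k\|$, the Newton direction satisfies $\|d\|\le C\|H_k(v)\|$. Uniform continuity of $H_k'$ on compact sets then gives

$$\|H_k(v+td)\|\le(1-t+o(t))\|H_k(v)\|$$

uniformly in $v$. The step sizes are therefore bounded away from zero, and the inner loop terminates.

(a) Let $U$ be any bounded open set that contains a solution $w^*$ and has no solution on its boundary. A large ball will do. Let $2\gamma>0$ be the minimum of $\|H\|$ on that boundary. By (H1), $H_k-H=O(\eta^k)$ uniformly on bounded sets. So for large $k$ we have $\|H_k\|>\gamma$ on the boundary of $U$, $\|H_k(w^*)\|\le\gamma$ and $\beta_k\le\gamma$.

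The set $\{w:\|H_k(w)\|\le\gamma\}$ is homeomorphic to a ball, and hence connected. It contains $w^*$ and misses the boundary of $U$, so it lies in $U$. (This is the weak univalence argument of [7].) Thus $w^{k+1}\in U$, and $\|H(w^{k+1})\|\le\beta_k+O(\eta^k)$. This proves (a).

(b) Let $\mathcal V$ be the closure of $\{G'(z):z\in\mathcal J\}$, which is compact, and put $M=F'(x^*)$. We first show that $T(V,M)$ is nonsingular for all $V\in\mathcal V$.

If $T(V,M)(u,y)=0$, then $y=Mu$, and $h:=u-y$ satisfies $u=Vh$ and $-y=(I-V)h$. The operator $V$ is block diagonal and symmetric, with spectrum in $[0,1]$. Hence $\langle u_i,y_i\rangle\le0$ for all $i$.

Write $V=\lim G'(z^n)$. If $u_i\in\pm\Omega_i$, then $(G'(z^n)h)_i\in\pm\Omega_i$ for large $n$. Since $D(z^n)\in\mathcal Q$,

$$-y_i=\lim_n\big(D(z^n)G'(z^n)h\big)_i\in\pm K_i .$$

So if $u\ne0$, then $(M-\delta I)u=y-\delta u$ reverses $u$, contrary to the hypothesis. Therefore $u=y=0$.

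By compactness, $T(V,M')^{-1}$ is uniformly bounded for $V\in\mathcal V$ and $M'$ near $M$. Applying (H3) to the limit in (H2) gives $\|w-w^*\|\le C\|H(w)\|$ near $w^*$. Hence $w^*$ is an isolated solution. The argument of (a), applied to small balls $U$ around $w^*$, gives $w^k\to w^*$ and

$$r_k:=\|w^k-w^*\|=O(\|H(w^k)\|)=O(\eta^k).$$

Since $H$ is locally Lipschitz, Step 1 and (H1) give $H_k-H=O(r_k^2)$ near $w^*$. They also give $H_k'(w^k)=T_k+O(r_k)$ for some $T_k\in\partial H(w^k)$. By (H3), the first Newton direction $d$ of the $k$th inner loop satisfies

$$w^k+d-w^*=H_k'(w^k)^{-1}\big(H_k'(w^k)(w^k-w^*)-H_k(w^k)\big)=O(r_k^2).$$

Consequently $\|H_k(w^k+d)\|=O(r_k^2)=O(\eta^{2k})$, which is at most $\beta_k$ for large $k$. The full step is then accepted, and $r_{k+1}=O(r_k^2)$. □
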